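\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm,dsfont,enumitem,cite}

\newcommand{\col}[1]{\mathrm{col}\{#1\}}
\newcommand{\diag}[1]{\mathrm{diag}\{#1\}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\we}{\widetilde{\w}}
\newcommand{\eqdef}{\overset{\Delta}{=}}
\newcommand{\tran}{{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dob}{dob}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Sharp MSD Expansions for Diffusion Learning with Local Updates and Markovian Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
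\maketitle

\begin{abstract}
Devices that learn over a network often take several local steps between exchanges and are available only part of the time. For diffusion learning under these conditions, the steady-state mean-square deviation (MSD) is known through an implicit expression, with an error of order $\mu^{3/2}$ at best in the step-size $\mu$. This paper expands the error of every agent in integer powers of $\mu T$, to any order that the smoothness of the losses permits and uniformly in the number $T$ of local updates. We prove that the order of the remainder is optimal at every level of smoothness. The leading term is given in closed form. The analysis allows Markovian participation, directed random topologies, and nonconvex local losses. For doubly stochastic networks with participation that is independent over time, we also compute the second term, which is the first to depend on the topology.
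\end{abstract}

\begin{IEEEkeywords}
diffusion learning, federated learning, local updates, Markovian participation, mean-square deviation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{etworks} of phones, sensors, and vehicles can train a common model without pooling their data. In diffusion learning, each agent takes stochastic gradient steps on its own data and averages the result with its neighbors \cite{chen2012,sayed2014}. A constant step-size $\mu$ keeps the network adaptive, at the price of a persistent error, which is measured by the mean-square deviation (MSD). A precise expression for the MSD tells the designer what is lost by communicating less often or by relying on intermittent devices.

Rizk, Yuan, and Sayed \cite{rizk2025} studied this question for $K$ agents that learn an $M$-dimensional model, run $T$ local updates per exchange, and are activated independently with probabilities $q_k$. Their main result \cite[Theorem 5]{rizk2025} expresses the MSD through the inverse of a $(KM)^2\times(KM)^2$ matrix, with a remainder of order $\mu^{3/2}$ at best. It treats $T$ as fixed, and it requires symmetric weights, strongly convex local risks, and a regularity condition on the noise covariance. The conference version \cite{rizk2024} also allows neighbor subsampling, but gives the MSD only in the federated case.

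The leading term of the error is understood in several neighboring settings. For random topologies, there are diffusion approximations \cite{kushner1987}, central limit theorems for decaying step-sizes \cite{morral2017}, and MSD expressions for agents that share a minimizer \cite{zhao2015}. The Markov chain approach of \cite{dieuleveut2020} has produced first-order expansions of the bias and covariance for FedAvg with full participation \cite{mangold2025} and for decentralized SGD over a fixed graph \cite{versini2026}. For federated learning with Markovian availability, convergence bounds appear in \cite{rodio2023,sun2024}.

Less is known beyond the leading term. For a single agent, there are power series for the bias of linear recursions \cite{huo2022}, first-order bias formulas for nonlinear recursions with Markovian noise \cite{allmeier2024,huo2024}, sharp Gaussian approximations \cite{seo2026}, and a higher-order bias expansion for SGD \cite{li2026}. Cancellations in third moments are used in \cite{madhu2026} to sharpen remainders for two-timescale recursions with additive independent noise. For federated learning, Tang and Peng compute a second-order bias \cite{tang2026a} and, with full participation and a common objective, a second-order difference between long-run covariances \cite{tang2026b}. To our knowledge, no earlier work expands the MSD of a network to arbitrary order, or determines the best remainder for a given smoothness.

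This paper resolves both questions for a model that contains that of \cite{rizk2025}. Our contributions are the following:
\begin{itemize}[leftmargin=2em]
\item If the gradients are smooth of order $s>1$ at the limit point $w^o$, we show that the steady-state mean-square error of agent $k$ equals
\begin{align*}
\sum_{1\le j<(s+1)/2}c_{k,j}(\mu T)^j+O\big((\mu T)^{(s+1)/2}\big),
\end{align*}
uniformly in $T$. The hypotheses of \cite{rizk2025} correspond to $s=2$. Participation may be correlated across agents and time, the weights need only be left-stochastic, and no local risk has to be convex.

\item We give the first term in closed form. In the setting of \cite{rizk2025} it is the $M\times M$ trace
\begin{align*}
\frac{\mu}{2K}\Tr\Big[\Big(\sum_k q_kH_k\Big)^{-1}\sum_k q_k\big(R_k+T(1-q_k)b_kb_k^\tran\big)\Big],
\end{align*}
where $b_k$, $H_k$, and $R_k$ are the gradient, Hessian, and noise covariance of agent $k$ at $w^o$. In that setting we also compute the second term.

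\item We prove that the exponent $(s+1)/2$ is optimal for every $s$. In particular, the exponent $3/2$ cannot be raised under the hypotheses of \cite{rizk2025} alone, while one more derivative raises it to $2$.
\end{itemize}

The proofs draw on several known ideas: limits of products of combination matrices \cite{tsitsiklis1986,kushner1987}, Poisson corrections for Markovian noise \cite{benveniste1990}, the treatment of the rescaled disagreement as a fast Markov chain \cite{morral2017}, and step-size expansions of stationary expectations \cite{talay1990,dieuleveut2020}. What we add is an induction that alternates between fast and slow moments and gains a factor $\sqrt{\mu T}$ in each round, together with a parity argument that removes the half-integer powers. No result of \cite{rizk2025} is used.

\vspace{1mm}
\noindent\textbf{Notation.} Random quantities are in boldface in the main text. The all-ones vector is $\one$, and $\Pi\eqdef I_K-\one\one^\tran/K$. For $W=\col{w_k}\in\mathbb{R}^{KM}$, $r\in\mathbb{R}^K$, and $B\in\mathbb{R}^{K\times K}$, we write $r\cdot W\eqdef\sum_k r_kw_k$ and abbreviate $(B\otimes I_M)W$ to $BW$. We set
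\begin{align}
\eta\eqdef\mu T,\qquad \varepsilon\eqdef\sqrt{\eta}.
\end{align}
The positive constants $C$, $c$, $N$, $\rho<1$, $\eta_0\le 1/2$, and those in $O(\cdot)$, may change between lines. They may depend on the losses, the participation model (including $K$), the orders of the moments and expansions involved, and a bound on the initial models. They never depend on $\mu$, $T$, or the iteration index.

\section{Problem Setup and Diffusion Learning}

Each agent $k=1,\dots,K$ holds a finite dataset and the risk
\begin{align}
J_k(w)\eqdef\frac{1}{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}),\qquad w\in\mathbb{R}^M.
\end{align}
Time is divided into blocks of $T$ steps. The condition of the network in block $i$ is the state $\bm{\xi}_i$ of a Markov chain on a finite set, with transition matrix $P$ and arbitrary initial law. A state $e$ specifies step-size multipliers $\theta_k(e)\ge0$ and a left-stochastic matrix $A(e)=[a_{\ell k}(e)]$, so that $A(e)^\tran\one=\one$. An inactive agent has $\theta_k(e)=0$. We write $\bm{\theta}_{k,i}\eqdef\theta_k(\bm{\xi}_i)$ and $\bm{A}_i\eqdef A(\bm{\xi}_i)$.

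In block $i$, agent $k$ sets $\bm{\psi}_{k,0}=\w_{k,iT}$ and computes
\begin{align}
\bm{\psi}_{k,t}&=\bm{\psi}_{k,t-1}-\mu\bm{\theta}_{k,i}\nabla Q_k(\bm{\psi}_{k,t-1};\x_{k,t}),\label{eq:adapt}\\
\w_{k,(i+1)T}&=\sum_{\ell=1}^K a_{\ell k}(\bm{\xi}_i)\,\bm{\psi}_{\ell,T},\label{eq:combine}
\end{align}
where $t=1,\dots,T$ and the block index of $\bm{\psi}$ and $\x$ is suppressed. The samples are uniform on the local datasets, mutually independent, and independent of the chain. With $\bm{W}_i\eqdef\col{\w_{k,iT}}$ and $\bm{G}_i\eqdef\col{\bm{G}_{k,i}}$, the recursion reads
\begin{align}
\bm{W}_{i+1}&=\bm{A}_i^\tran(\bm{W}_i-\eta\bm{G}_i),\label{eq:block}\\
\bm{G}_{k,i}&\eqdef\frac{\bm{\theta}_{k,i}}{T}\sum_{t=1}^T\nabla Q_k(\bm{\psi}_{k,t-1};\x_{k,t}).
\end{align}

\begin{assumption}[\sc Participation]\label{as:chain}
The chain is irreducible and aperiodic, with stationary law $\pi$. For some states $e_1,\dots,e_n$ with $P(e_j,e_{j+1})>0$, the product $A(e_1)\cdots A(e_n)$ has a row of positive entries.\qed
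\end{assumption}
The second condition says that information from some agent can reach all the others. The graph may be disconnected in every single block.

\section{Agent Influence and the Limit Point}

\subsection{Influence of an agent}
For a fixed combination matrix, the Perron vector gives the weight of each agent in the final model. Here this role passes to a random vector, as in \cite{tsitsiklis1986,kushner1987}.

\begin{lemma}[\sc Influence sequence]\label{lem:infl}
Under Assumption \ref{as:chain}, there are random probability vectors $\bm{p}_i=\col{\bm{p}_{k,i}}$ such that, almost surely,
\begin{align}
\lim_{n\to\infty}\bm{A}_i\bm{A}_{i+1}\cdots\bm{A}_{n}=\bm{p}_i\one^\tran,\qquad \bm{p}_i=\bm{A}_i\bm{p}_{i+1}.
\end{align}
If $\bm{\xi}_0\sim\pi$, the influences $\bm{\gamma}_{k,i}\eqdef\bm{p}_{k,i}\bm{\theta}_{k,i}$ form a stationary sequence whose covariances decay geometrically.
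\end{lemma}
\begin{proof}
See Appendix \ref{app:infl}.
\end{proof}

For the stationary chain we can therefore define
\begin{align}
\omega_k&\eqdef\E\bm{\gamma}_{k,0},\qquad \omega_k^{(2)}\eqdef\E\bm{\gamma}_{k,0}^2,\\
\Gamma_{k\ell}&\eqdef\lim_{n\to\infty}\frac1n\Cov\Big(\sum_{i<n}\bm{\gamma}_{k,i},\sum_{i<n}\bm{\gamma}_{\ell,i}\Big).
\end{align}
When every $A(e)$ is doubly stochastic, $\bm{p}_i=\one/K$ and $\bm{\gamma}_{k,i}=\bm{\theta}_{k,i}/K$.

The analysis also uses $\bar p(e)\eqdef\E[\bm{p}_0|\bm{\xi}_0=e]$ and $\bm{r}_i\eqdef\bm{A}_i\bar p(\bm{\xi}_{i+1})$. Lemma \ref{lem:infl} and the Markov property give
\begin{align}\label{eq:r}
\E[\bm{r}_i|\bm{\xi}_i]=\bar p(\bm{\xi}_i).
\end{align}
The function $\bar p_k\theta_k$ has mean $\omega_k$ under $\pi$, so we may fix a solution $h_k$ of the Poisson equation
\begin{align}\label{eq:poisson}
h_k(e)-(Ph_k)(e)=\bar p_k(e)\theta_k(e)-\omega_k.
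\end{align}

\subsection{Drift in the optimal solution}
The network minimizes the weighted risk $J\eqdef\sum_k\omega_kJ_k$, and we impose a growth condition on this function only.

\begin{assumption}[\sc Losses and aggregate risk]\label{as:loss}
The gradients $\nabla Q_k(\cdot;x_{k,n})$ are Lipschitz. There are $w^o$ and $\nu>0$ such that, for all $w$,
\begin{align}\label{eq:secant}
(w-w^o)^\tran\nabla J(w)\ge\nu\|w-w^o\|^2.
\end{align}\qed
\end{assumption}

\begin{assumption}[\sc Smoothness of order $s$]\label{as:smooth}
For a real number $s>1$, there are polynomial maps $U_k$ and $U_{k,n}$ such that, for all small $v$,
\begin{align}
\|\nabla J_k(w^o+v)-U_k(v)\|&\le C\|v\|^{s},\label{eq:sm1}\\
\|\nabla Q_k(w^o+v;x_{k,n})-U_{k,n}(v)\|&\le C\|v\|^{s-1}.\label{eq:sm2}
\end{align}\qed
\end{assumption}
For $s\le2$, condition \eqref{eq:sm2} follows from Assumption \ref{as:loss}. For integer $s$, it suffices that the losses be of class $C^{s+1}$ near $w^o$. We write
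\begin{align}
b_k&\eqdef\nabla J_k(w^o),& H_k&\eqdef\nabla^2J_k(w^o),\notag\\
R_k&\eqdef\Cov\nabla Q_k(w^o;\x_{k,t}),& H&\eqdef\textstyle\sum_k\omega_kH_k.
\end{align}
Letting $w\to w^o$ in \eqref{eq:secant} shows that $\sum_k\omega_kb_k=0$ and $H\ge\nu I$. Finally, we define
\begin{align}\label{eq:Sigma}
\Sigma\eqdef\frac1T\sum_k\omega_k^{(2)}R_k+\sum_{k,\ell}\Gamma_{k\ell}\,b_kb_\ell^\tran,
\end{align}
let $X$ solve $HX+XH=\Sigma$, and let $\bm{z}\sim\mathcal{N}(0,X)$.

\section{Relation with Existing Algorithms}\label{sec:rel}

\noindent\textbf{Independent activation.} In \cite{rizk2025}, the $\bm{\theta}_{k,i}$ are independent Bernoulli variables with means $q_k$, which we take to be positive. The off-diagonal weights are $\bm{\theta}_{\ell,i}\bm{\theta}_{k,i}a_{\ell k}$ for a symmetric primitive stochastic matrix $A$. Assumption \ref{as:chain} holds because all agents can be active for many consecutive blocks. We have $\omega_k=q_k/K$, $\omega_k^{(2)}=q_k/K^2$, and $\Gamma=\diag{q_k(1-q_k)}/K^2$. Assumptions 2 and 3 of \cite{rizk2025} imply ours with $s=2$, and Assumption 4 there is not needed.

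\vspace{1mm}
\noindent\textbf{Persistent outages.} Keep these weights, and let the activities of the agents be independent two-state chains with positive transition probabilities, means $q_k$, and one-step correlations $\lambda_k$. The correlation at lag $n$ is $\lambda_k^n$, so the only change is that $\Gamma_{kk}$ is multiplied by $(1+\lambda_k)/(1-\lambda_k)$.

\vspace{1mm}
\noindent\textbf{Federated averaging with client sampling.} A server picks $S$ of $K\ge2$ agents uniformly at random and broadcasts the average of their models \cite{mcmahan2017}. This is the case $a_{\ell k}(e)=\theta_\ell(e)/S$, which is not doubly stochastic for $S<K$. Here $\bm{\gamma}_{k,i}=\bm{\theta}_{k,i}/S$, and hence
\begin{align}
\omega_k=\frac1K,\quad\omega_k^{(2)}=\frac1{KS},\quad\Gamma=\frac{K-S}{SK(K-1)}\Pi.
\end{align}

\noindent\textbf{Elapsed-time step-sizes.} Suppose that the weights are doubly stochastic and that every agent is active at least once in any $L$ consecutive blocks. Following an idea of \cite{xiang2024}, let an active agent take $\bm{\theta}_{k,i}$ to be the number of blocks since it was last active. This fits our model once the last $L+1$ availability states are taken as the state; the first $L$ blocks affect only the initial condition. Since $|\sum_{i<n}\bm{\theta}_{k,i}-n|\le L$, we get $\omega_k=1/K$ and $\Gamma=0$.

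\section{Stability Analysis}
We say that a bound holds \emph{in steady state} if, for some $\eta_0$ and $C$, it holds whenever
\begin{align}\label{eq:ss}
\eta\le\eta_0\quad\text{and}\quad i\ge C\eta^{-1}\log(1/\eta).
\end{align}
Let $\we_{k,iT}\eqdef w^o-\w_{k,iT}$. An expansion of arbitrary order requires bounds on all moments of this error, and finer bounds on the disagreement between agents.

\begin{theorem}[\sc Stability of all orders]\label{th:stab}
Under Assumptions \ref{as:chain} and \ref{as:loss}, for every even $m\ge2$ and all $k,\ell$, in steady state,
\begin{align}
\E\|\we_{k,iT}\|^m&\le C\eta^{m/2},\\
\E\|\w_{k,iT}-\w_{\ell,iT}\|^m&\le C\eta^m.
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:stab}.
\end{proof}

\section{Performance Analysis}

\subsection{Mean-square-deviation Metric}
For fixed $T$, the customary metric \cite{sayed2014,rizk2025} retains the first-order part of the error:
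\begin{align}
\mathrm{MSD}\eqdef\mu\lim_{\mu\to0}\limsup_{i\to\infty}\frac{1}{\mu K}\sum_k\E\|\we_{k,iT}\|^2.
\end{align}
We will expand $\E\|\we_{k,iT}\|^2$ itself and read off the MSD from the first term.

\subsection{Long-term Model}
Theorem \ref{th:stab} suggests two scales. With $\zeta(e)\eqdef\sum_kh_k(e)b_k$, define
\begin{align}
\bm{u}_i&\eqdef\varepsilon^{-1}\big(\bar p(\bm{\xi}_i)\cdot\bm{W}_i-w^o-\eta\zeta(\bm{\xi}_i)\big),\\
\bm{y}_i&\eqdef\eta^{-1}\Pi\bm{W}_i.
\end{align}
These variables determine the iterates:
\begin{align}
\w_{k,iT}-w^o&=\varepsilon\bm{u}_i+\varepsilon^2l_k(\bm{\xi}_i,\bm{y}_i),\label{eq:recover}\\
l_k(e,y)&\eqdef\zeta(e)+y_k-\bar p(e)\cdot y.\notag
\end{align}
Thus $\bm{Z}_i\eqdef(\bm{\xi}_i,\bm{u}_i,\bm{y}_i)$ is a Markov chain. The entries of $\bm{r}_i-\bar p(\bm{\xi}_i)$ sum to zero and $\Pi\bm{A}_i^\tran\one=0$, so \eqref{eq:block} becomes
\begin{align}
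\bm{u}_{i+1}&=\bm{u}_i+\varepsilon\bm{D}_i,\qquad\bm{y}_{i+1}=\Pi\bm{A}_i^\tran(\bm{y}_i-\bm{G}_i),\label{eq:scaled}\\
\bm{D}_i&\eqdef(\bm{r}_i-\bar p(\bm{\xi}_i))\cdot\bm{y}_i-\bm{r}_i\cdot\bm{G}_i+\zeta(\bm{\xi}_i)-\zeta(\bm{\xi}_{i+1}).\notag
\end{align}
By \eqref{eq:r}, \eqref{eq:poisson}, and $\sum_k\omega_kb_k=0$,
\begin{align}\label{eq:ED}
\E[\bm{D}_i|\bm{Z}_i]=-\sum_k\bar p_k(\bm{\xi}_i)\big(\E[\bm{G}_{k,i}|\bm{Z}_i]-\bm{\theta}_{k,i}b_k\big).
\end{align}

Our long-term model is \eqref{eq:scaled} at $\varepsilon=0$. In it, $u$ is frozen, and $\bm{G}_{k,i}$ is replaced by
\begin{align}
\bm{G}^0_{k,i}\eqdef\frac{\bm{\theta}_{k,i}}{T}\sum_{t=1}^T\nabla Q_k(w^o;\x_{k,t}).
\end{align}
Let $\bm{D}_i^0$ be the corresponding value of $\bm{D}_i$. It is affine in $y$, and its conditional mean is zero by the calculation behind \eqref{eq:ED}. Denote its conditional covariance by $S^0(e,y)$. Let $\cP$ and $\cP_0$ be the transition operators of $\bm{Z}_i$ and of the long-term model.

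By a \emph{polynomial} we mean a function $f(e,u,y)$ that is polynomial in $(u,y)$ for each $e$, with $y$ in the range of $\Pi$. Its norm $\|f\|$ is the maximum of $|f|$ over all $e$ and $\|u\|,\|y\|\le1$. The operator $\cP_0$ maps polynomials to polynomials and does not raise the degree.

\begin{lemma}[\sc Long-term averages]\label{lem:frozen}
Under Assumptions \ref{as:chain} and \ref{as:loss}, for every polynomial $f$ there is a polynomial $\av{f}$ in $u$ alone such that
\begin{align}\label{eq:frozen}
\|\cP_0^nf-\av{f}\|\le C\rho^n\|f\|,
\end{align}
where $C$ and $\rho$ depend on $f$ only through its degree. Moreover, $\av{S^0}=\Sigma$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:frozen}.
\end{proof}

\subsection{MSD Expression}
We can now state the main result.

\begin{theorem}[\sc Expansion of the steady-state error]\label{th:main}
Under Assumptions \ref{as:chain}--\ref{as:smooth}, there are numbers $c_{k,j}$ such that, for every agent $k$ and in steady state,
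\begin{align}\label{eq:main}
\Big|\E\|\we_{k,iT}\|^2-\!\!\sum_{1\le j<\frac{s+1}{2}}\!\!c_{k,j}(\mu T)^j\Big|\le C(\mu T)^{\frac{s+1}{2}}.
\end{align}
The $c_{k,j}$ do not depend on $\mu$, $i$, or the initial condition, and they are bounded uniformly in $T$. For every agent, $c_{k,1}=\frac12\Tr(H^{-1}\Sigma)$. In particular,
\begin{align}\label{eq:msd}
\mathrm{MSD}=\frac\mu2\Tr\Big[H^{-1}\Big(\sum_k\omega_k^{(2)}R_k+T\sum_{k,\ell}\Gamma_{k\ell}b_kb_\ell^\tran\Big)\Big].
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}, which also constructs the coefficients recursively.
\end{proof}

The error of \eqref{eq:msd} is thus $O(\eta^{3/2})$ for $s=2$ and $O(\eta^2)$ for $s\ge3$. If the losses are infinitely differentiable near $w^o$, as in least-squares and regularized logistic regression, then \eqref{eq:main} holds for every $s$. Inserting the values from Section \ref{sec:rel} gives the following formulas.

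\begin{corollary}[\sc Closed forms]\label{cor}
For persistent outages, and for independent activation with $\lambda_k=0$,
\begin{align}\label{eq:cor1}
\mathrm{MSD}&=\frac{\mu}{2K}\Tr\Big[\Big(\sum_kq_kH_k\Big)^{-1}\notag\\
&\quad\times\sum_kq_k\Big(R_k+T(1-q_k)\frac{1+\lambda_k}{1-\lambda_k}b_kb_k^\tran\Big)\Big].
\end{align}
For federated averaging with client sampling, the MSD is
\begin{align}
\frac{\mu}{2S}\Tr\Big[\Big(\sum_kH_k\Big)^{-1}\sum_k\Big(R_k+T\frac{K-S}{K-1}b_kb_k^\tran\Big)\Big].
\end{align}
For elapsed-time step-sizes, $w^o$ minimizes $\sum_kJ_k$, and
\begin{align}\label{eq:cor3}
\mathrm{MSD}=\frac{\mu}{2K}\Tr\Big[\Big(\sum_kH_k\Big)^{-1}\sum_k\E_\pi[\theta_k^2]\,R_k\Big].
\end{align}
\end{corollary}

\begin{remark}[\sc Local updates and participation]
The MSD is affine in $T$, and its slope is positive only if the data are heterogeneous and the influences fluctuate. With full participation and fixed weights, local updates cost nothing to first order. By \eqref{eq:cor3}, elapsed-time step-sizes restore this property without knowledge of the participation statistics. The MSD need not decrease in each $q_k$. For $M=1$, $H_k=1$, and $b_k=0$, it is proportional to $\sum_kq_kR_k/\sum_kq_k$, which grows when the noisiest agent participates more.
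\end{remark}

\begin{remark}[\sc Comparison with the implicit expression]
As printed, the vector $z$ in \cite[Theorem 5]{rizk2025} applies the same product of two sums over local steps to both $b_kb_\ell^\tran$ and $R_k$. Noise terms from different steps are uncorrelated, so $R_k$ requires a single sum. Indeed, for $K=M=q_1=1$ the algorithm is plain SGD for every $T$, with MSD $\mu R_1/(2H_1)$ as in \eqref{eq:cor1}. The double sum gives $T$ times this value.
\end{remark}

\subsection{Sharpness of the Remainder}

\begin{theorem}[\sc Optimal exponent]\label{th:sharp}
Let $s>1$, $K\ge1$, $M=T=1$, $\theta_k\equiv1$, and $A=\one\one^\tran/K$. There are two problems with strongly convex $C^2$ losses that satisfy Assumptions \ref{as:chain}--\ref{as:smooth} with the same $U_k$ and $U_{k,n}$, and whose limiting mean-square errors differ by at least $c\mu^{(s+1)/2}$ for all small $\mu$. The right side of \eqref{eq:main} cannot be replaced by $o(\eta^{(s+1)/2})$.
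\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}
For $s=2$, both problems satisfy all hypotheses of \cite{rizk2025}. Under those hypotheses, therefore, no formula that sees the losses only through $b_k$, $H_k$, and $R_k$ can have error $o(\mu^{3/2})$.

\subsection{The Second-order Term}\label{sec:second}
Expression \eqref{eq:cor1} does not involve the graph, so we turn to the next coefficient. In this subsection the $\bm{\xi}_i$ are i.i.d., every $A(e)$ is doubly stochastic, and $\bm{\theta}_{k,i}\in\{0,1\}$ has mean $q_k$. Agents may be dependent within a block. The losses are of class $C^5$ near $w^o$. We denote by $J^{(3)}$ and $J^{(4)}$ the second and third derivatives of $\nabla J$ at $w^o$, viewed as multilinear maps, and likewise for $J_k$.

For a generic block, define
\begin{align}
\bm{g}_k(v)&\eqdef\frac{\bm{\theta}_k}{T}\sum_t\nabla Q_k(w^o+v;\x_{k,t}),\\
\bm{B}_k&\eqdef\frac{\bm{\theta}_k}{T}\sum_t\nabla^2Q_k(w^o;\x_{k,t}),\\
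\bm{n}_k&\eqdef\frac{\bm{\theta}_k}{T^2}\sum_{t'<t}\nabla^2Q_k(w^o;\x_{k,t})\nabla Q_k(w^o;\x_{k,t'}).
\end{align}
Put $\bar{\bm{g}}(v)\eqdef\frac1K\sum_k\bm{g}_k(v)$, $\bar{\bm{g}}\eqdef\bar{\bm{g}}(0)$, $\bm{g}\eqdef\col{\bm{g}_k(0)}$, $\bm{\mathcal{C}}\eqdef\Pi\bm{A}^\tran\otimes I_M$, and $\tau\eqdef(T-1)/(2T)$. Let $S_1$ and $S_2$ be the linear and quadratic terms in
\begin{align}
\E\,\bar{\bm{g}}(v)\bar{\bm{g}}(v)^\tran=\Sigma+S_1(v)+S_2(v)+O(\|v\|^3).
\end{align}
Define $\bar y=\col{\bar y_k}$, $Y$, $d$, $\bar v$, and $V=\col{V_k}\in\mathbb{R}^{KM\times M}$ successively by
\begin{align}
\bar y&=\E\,\bm{\mathcal{C}}(\bar y-\bm{g}),\label{eq:ybar}\\
Y&=\E\,\bm{\mathcal{C}}(Y-\bar y\bm{g}^\tran-\bm{g}\bar y^\tran+\bm{g}\bm{g}^\tran)\bm{\mathcal{C}}^\tran,\label{eq:Y}\\
d&=\tfrac1K\textstyle\sum_kq_kH_k(\bar y_k-\tau b_k),\\
\bar v&=-H^{-1}\big(d+\tfrac12\E J^{(3)}[\bm{z},\bm{z}]\big),\label{eq:vbar}\\
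V&=\E\,\bm{\mathcal{C}}\big(V-\bm{g}\bar v^\tran-\col{\bm{B}_kX}-(\bar y-\bm{g})\bar{\bm{g}}^\tran\big).\label{eq:V}
\end{align}
Finally, let $\chi$ be the cubic form satisfying
\begin{align}\label{eq:chi}
\nabla\chi(v)^\tran Hv=\tfrac12v^\tran H^{-1}J^{(3)}[v,v].
\end{align}

\begin{theorem}[\sc Second-order coefficient]\label{th:second}
Under Assumptions \ref{as:chain} and \ref{as:loss} and the conditions of this subsection, the linear equations \eqref{eq:ybar}--\eqref{eq:chi} have unique solutions. In steady state,
\begin{align}
\frac1K\sum_k\E\|\we_{k,iT}\|^2=\eta\Tr X+\eta^2c_2+O(\eta^{5/2}),
\end{align}
and the remainder is $O(\eta^3)$ for losses of class $C^6$. Here
\begin{align}\label{eq:c2}
c_2&=\frac{\Tr Y}{K}+\frac12\Tr\big[H^{-1}\big(S_1(\bar v)+\E S_2(\bm{z})\big)\big]\notag\\
&\quad+\frac1K\sum_k\E\,\bar{\bm{g}}^\tran H^{-1}(\bm{B}_k\bar y_k-\bm{n}_k)-t_3-t_4\notag\\
&\quad-\frac1K\sum_kq_k\Tr\big[H^{-1}H_k(V_k-\tau b_k\bar v^\tran-\tau H_kX)\big],
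\end{align}
where the following two terms vanish for quadratic risks:
\begin{align}
t_3&\eqdef\tfrac12\Tr[\nabla^2\chi(\bar v)\Sigma]+\tfrac12\E\Tr[\nabla^2\chi(\bm{z})S_1(\bm{z})]\notag\\
&\quad-\E\,\nabla\chi(\bm{z})^\tran\big(d+\tfrac12J^{(3)}[\bm{z},\bm{z}]\big)-\E\chi(\bar{\bm{g}}),\\
t_4&\eqdef\E\,\bm{z}^\tran H^{-1}\Big(\tfrac16J^{(4)}[\bm{z},\bm{z},\bm{z}]\notag\\
&\qquad\qquad+\tfrac1K\textstyle\sum_kq_kJ_k^{(3)}[\bar y_k-\tau b_k,\bm{z}]\Big).
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:second}.
\end{proof}

\begin{remark}[\sc Role of the topology]
The graph enters $c_2$ only through $\bar y$, $Y$, and $V$. For independent activation, let $\bar L\eqdef I-\E\bm{A}_i$ be the Laplacian with edge weights $q_\ell q_ka_{\ell k}$. Since $(\bm{A}_i-I)\diag{\bm{\theta}_{k,i}}=\bm{A}_i-I$, equation \eqref{eq:ybar} gives $\bar y=\Pi\,\col{b_k}-\bar L^\dagger\col{q_kb_k}$. With full participation and exact gradients, \eqref{eq:c2} reduces to $\frac1K\sum_k\|\bar y_k-H^{-1}d\|^2$. This is the squared heterogeneity bias, special cases of which appear in \cite{mangold2025,versini2026}.
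\end{remark}

\section{An Exactly Solvable Example}
We check the formulas on a network whose moment equations close. Take $K=2$, $M=1$, $Q_{1}(w)=w^2/2+bw$, $Q_{2}(w)=w^2/2-bw$, $A=\one\one^\tran/2$, and independent activation with probability $q$. Let $\bm{v}$ and $\bm{\Delta}$ be the half-sum and half-difference of the two models. Put $r=q(1-q)$ and $a=1-(1-\mu)^T=\eta-\tau\eta^2+O(\eta^3)$. Enumerating the four activation patterns gives, at stationarity,
\begin{align*}
&(q^2+ra)\,\E\bm{\Delta}=-rab,\\
&\big(2q-a(q^2+\tfrac r2)\big)\E\bm{v}^2=\tfrac{ra}{2}\E(\bm{\Delta}+b)^2,\\
&q^2\E\bm{\Delta}^2=\tfrac{ra^2}{2}\E\big[(\bm{\Delta}+b)^2+\bm{v}^2\big]-2ra\,\E\bm{\Delta}(\bm{\Delta}+b).
\end{align*}
Hence the network error $\E\bm{v}^2+\E\bm{\Delta}^2$ is $\eta X+\eta^2c_2+O(\eta^3)$, with $X=(1-q)b^2/4$ and
\begin{align*}
c_2&=X\Big(\frac{1+q}{4}-\frac{2(1-q)}{q}-\tau\Big)+b^2\Big(\frac{2(1-q)^2}{q^2}+\frac{1-q}{2q}\Big).
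\end{align*}
These values agree with \eqref{eq:cor1} and \eqref{eq:c2}. In the latter, $\bar y_1=-\bar y_2=-(1-q)b/q$, $d=\bar v=V_1+V_2=0$, and $\Tr Y/K$ is the last group of terms above.

\section{Conclusion}
The steady-state error of diffusion learning with local updates and Markovian participation has an expansion in integer powers of $\mu T$, whose remainder is of the best possible order for the available smoothness. Its first term separates gradient noise from the interaction of heterogeneity with fluctuating participation, and only the latter grows with $T$. The expansion is asymptotic, and we do not claim that the full series converges. We have also not tracked how the constants depend on the number of agents or on the mixing speed of the network.

\appendices

\section{Proof of Lemma \ref{lem:infl}}\label{app:infl}
In the appendices we drop boldface, translate so that $w^o=0$, and write $\E_e$ for expectation given $\xi_0=e$. For a row-stochastic matrix $B$ and a block vector $W$, let
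\begin{align*}
\dob(B)&\eqdef\frac12\max_{k,\ell}\sum_j|B_{kj}-B_{\ell j}|,\\
[W]&\eqdef\max_{k,\ell}\|w_k-w_\ell\|.
\end{align*}
We use the standard properties of the Dobrushin coefficient \cite{seneta2006}. It is at most one, it is submultiplicative, it is less than one if $B$ has a positive column, and $[BW]\le\dob(B)[W]$. The last property extends from scalar to vector entries by taking inner products with unit vectors. The seminorms $[W]$ and $\|\Pi W\|$ are equivalent.

Let $\Phi_{j,n}\eqdef(A_j\cdots A_{n-1})^\tran$, with $\Phi_{n,n}=I$. By irreducibility there is $n_0$ such that, from every state, the path in Assumption \ref{as:chain} occurs within $n_0$ blocks with positive probability. Thus $\max_e\E_e\dob(\Phi_{0,n_0})<1$. Submultiplicativity and the Markov property give, for all $m\ge1$,
\begin{align}\label{eq:dob}
\E_e\dob(\Phi_{0,n})^m\le\E_e\dob(\Phi_{0,n})\le C\rho^n.
\end{align}
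The rows of $\Phi_{0,n+1}=A_n^\tran\Phi_{0,n}$ are convex combinations of the rows of $\Phi_{0,n}$. Their convex hulls are therefore nested, with $\ell_1$-diameter $2\dob(\Phi_{0,n})$, which tends to zero almost surely by \eqref{eq:dob}. So all rows converge to one vector $p_0^\tran$. Shifting time defines $p_i$ and gives $p_i=A_ip_{i+1}$ and stationarity.

The same argument shows that $\gamma_{k,0}$ is within $2\dob(\Phi_{0,j})$ of a bounded function of $\xi_0,\dots,\xi_{j}$. Also, $\gamma_{\ell,n}$ is a bounded function of $\xi_n,\xi_{n+1},\dots$. The chain mixes geometrically, so $|\Cov(\gamma_{k,0},\gamma_{\ell,n})|\le C(\rho^j+\rho^{n-j})$. Take $j=\lfloor n/2\rfloor$.

\section{Proof of Theorem \ref{th:stab}}\label{app:stab}
Let $\cF_i$ be generated by $\xi_0,\dots,\xi_i$ and the samples of the blocks before $i$. Given $\cF_i$, the variables $\xi_{i+1}$ and $G_i$ are independent.

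\emph{One block.} The datasets are finite, so $\|\nabla Q_k(w;x)\|\le C(1+\|w\|)$. Since $(1+C\mu)^T\le e^{C\eta}$, recursion \eqref{eq:adapt} gives
\begin{align}\label{eq:oneblock}
\|G_i\|+\eta^{-1}\|\psi_{k,t}-w_{k,iT}\|\le C(1+\|W_i\|).
\end{align}
Each sample is independent of the point at which it is used, so
\begin{align}\label{eq:EG}
\E[G_{k,i}|\cF_i]=\frac{\theta_{k,i}}{T}\sum_t\E[\nabla J_k(\psi_{k,t-1})|\cF_i].
\end{align}

\emph{The centroid.} Define $\bar w_i\eqdef\bar p(\xi_i)\cdot W_i$ and
\begin{align}
\hat w_i&\eqdef\bar w_i-\eta\textstyle\sum_kh_k(\xi_i)\nabla J_k(\bar w_i),\\
\delta_i&\eqdef[W_i]+\eta(1+\|W_i\|).
\end{align}
The points $\hat w_i$, $\bar w_i$, and $\psi_{k,t}$ lie within $C\delta_i$ of each other. In particular $\|W_i\|\le C(\|\hat w_i\|+\delta_i)$, so for small $\eta$,
\begin{align}
1+\|W_i\|&\le C(1+\|\hat w_i\|+[W_i]),\notag\\
\delta_i&\le C\big([W_i]+\eta(1+\|\hat w_i\|)\big).\label{eq:delta}
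\end{align}
From \eqref{eq:block},
\begin{align}
\bar w_{i+1}-\bar w_i=(r_i-\bar p(\xi_i))\cdot W_i-\eta\,r_i\cdot G_i=O(\delta_i).
\end{align}
By \eqref{eq:r} and \eqref{eq:EG}, the conditional mean of this increment is $-\eta\sum_k\bar p_k(\xi_i)\theta_{k,i}\nabla J_k(\bar w_i)+O(\eta\delta_i)$. The increment of $\hat w_i-\bar w_i$ is
\begin{align*}
-\eta\sum_k\big(h_k(\xi_{i+1})-h_k(\xi_i)\big)\nabla J_k(\bar w_i)+O(\eta\delta_i).
\end{align*}
Adding the two and using \eqref{eq:poisson}, we find that $\Delta_i\eqdef\hat w_{i+1}-\hat w_i$ satisfies
\begin{align}
\|\Delta_i\|\le C\delta_i,\quad\E[\Delta_i|\cF_i]=-\eta\nabla J(\hat w_i)+O(\eta\delta_i).
\end{align}
Taylor's formula for $\|\cdot\|^m$ and \eqref{eq:secant} now yield
\begin{align}
&\E[\|\hat w_{i+1}\|^m|\cF_i]\le(1-m\nu\eta)\|\hat w_i\|^m\notag\\
&\qquad+C\big(\eta\|\hat w_i\|^{m-1}\delta_i+\|\hat w_i\|^{m-2}\delta_i^2+\delta_i^m\big)\notag\\
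&\quad\le(1-\nu\eta)\|\hat w_i\|^m+C\eta^{1-m/2}\delta_i^m,\label{eq:centroid}
\end{align}
where the last step is Young's inequality.

\emph{The disagreement.} Define seminorms $|\cdot|_e$ by
\begin{align}
|W|_e^m\eqdef\sum_{n\ge0}\E_e\big([\Phi_{0,n}W]^m\big).
\end{align}
By \eqref{eq:dob}, $[W]\le|W|_e\le C[W]$. By the Markov property,
\begin{align*}
\sum_{e'}P(e,e')|A(e)^\tran W|_{e'}^m=|W|_e^m-[W]^m\le(1-c)|W|_e^m.
\end{align*}
Using \eqref{eq:block}, \eqref{eq:oneblock}, and $(a+b)^m\le(1+c/2)a^m+Cb^m$, we get
\begin{align}\label{eq:disag}
\E\big[|W_{i+1}|_{\xi_{i+1}}^m\big|\cF_i\big]\le(1-\tfrac c2)|W_i|_{\xi_i}^m+C\eta^m(1+\|W_i\|)^m.
\end{align}

\emph{Combining the bounds.} Let $\alpha_i\eqdef\E\|\hat w_i\|^m$ and $\beta_i\eqdef\E|W_i|_{\xi_i}^m$. For small $\eta$, inequalities \eqref{eq:delta}, \eqref{eq:centroid}, and \eqref{eq:disag} give constants $c_0,C_0$ with
\begin{align}
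\alpha_{i+1}&\le(1-\tfrac{\nu\eta}{2})\alpha_i+C_0\eta^{1-m/2}\beta_i+C_0\eta^{1+m/2},\\
\beta_{i+1}&\le(1-c_0)\beta_i+C_0\eta^m(1+\alpha_i).\label{eq:beta}
\end{align}
Hence $\Lambda_i\eqdef\alpha_i+(2C_0/c_0)\eta^{1-m/2}\beta_i$ satisfies, for small $\eta$,
\begin{align}
\Lambda_{i+1}\le(1-\tfrac{\nu\eta}{4})\Lambda_i+C\eta^{1+m/2}.
\end{align}
Since $\Lambda_0\le C\eta^{1-m/2}$, we have $\Lambda_i\le C\eta^{m/2}$ in steady state. After $C\log(1/\eta)$ further blocks, \eqref{eq:beta} gives $\beta_i\le C\eta^m$. Both claims follow from $[W_i]\le|W_i|_{\xi_i}$, $\|w_{k,iT}\|\le\|\hat w_i\|+C\delta_i$, and \eqref{eq:delta}.

\section{Proof of Lemma \ref{lem:frozen}}\label{app:frozen}
In this appendix $y_n$ follows the long-term model, so
\begin{align}
y_n=\Pi\Phi_{0,n}y_0-\sum_{j<n}\Pi\Phi_{j,n}G_j^0.
\end{align}
Let $\|u\|,\|y_0\|,\|f\|\le1$. The $G_j^0$ are bounded uniformly in $T$. By \eqref{eq:dob} and Minkowski's inequality, each moment of $y_n$ is bounded uniformly in $n$ and $T$.

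Resetting $y_j$ to zero changes $y_{j+n}$ by $\Pi\Phi_{j,j+n}y_j$, whose $L^2$ norm is $O(\rho^n)$ after enlarging $\rho$. The gradient of $f$ grows polynomially, so the Cauchy--Schwarz inequality and the mixing of $\xi$ give
\begin{align}
\cP_0^{j+n}f(e,u,y_0)&=\E_e\,\cP_0^nf(\xi_j,u,0)+O(\rho^n)\notag\\
&=\bar f_n(u)+O(\rho^j+\rho^n),\label{eq:reset}
\end{align}
where $\bar f_n(u)\eqdef\sum_{e'}\pi(e')\cP_0^nf(e',u,0)$. Apply \eqref{eq:reset} to $n<n'$ with the same large total time $j+n=j'+n'$. This gives $\|\bar f_n-\bar f_{n'}\|\le C\rho^n$, so $\bar f_n$ converges at that rate to a polynomial $\av f$. Taking $|j-n|\le1$ in \eqref{eq:reset} and enlarging $\rho$ proves \eqref{eq:frozen}.

By construction, $\av\cdot$ is linear, preserves parity in $u$, and commutes with multiplication by polynomials in $u$. On functions of $e$ alone it is the mean under $\pi$.

To identify $\av{S^0}$, take $\xi_0\sim\pi$, $L_0=0$, and $L_{n+1}=A_n^\tran(L_n-G_n^0)$. Then $y_n=\Pi L_n$ follows the long-term model, and $D_n^0$ is the increment of $\bar p(\xi_n)\cdot L_n-\zeta(\xi_n)$. These increments are martingale differences, so by \eqref{eq:frozen} the second-moment matrix of $n^{-1/2}\sum_{j<n}D_j^0$ tends to $\av{S^0}$.

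On the other hand, $p_j=A_jp_{j+1}$ implies $p_n\cdot L_n=-\sum_{j<n}p_j\cdot G_j^0$. The difference $(\bar p(\xi_n)-p_n)\cdot L_n=(\bar p(\xi_n)-p_n)\cdot y_n$ is bounded in $L^2$. Hence $\av{S^0}$ is also the limiting second-moment matrix of $n^{-1/2}\sum_{j<n}p_j\cdot G_j^0$. Since $\sum_k\omega_kb_k=0$,
\begin{align}
p_j\cdot G_j^0=\sum_k(\gamma_{k,j}-\omega_k)b_k+\sum_k\gamma_{k,j}\bar s_{k,j},
\end{align}
where $\bar s_{k,j}$ is the block average of $\nabla Q_k(0;x_{k,t})-b_k$. These averages are centered, mutually independent, and independent of the chain, with covariances $R_k/T$. The limit is therefore \eqref{eq:Sigma}.

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\emph{Step 1: Order and parity.} Fix the state $Z=(e,u,y)$ at the start of a block. Let $F$ depend on $Z$, $\varepsilon$, $T$, the samples of the block, and the next state $e'$. We say that $F$ has \emph{order} $r>0$ if
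\begin{align}
\Big\|F-\sum_{0\le j<r}\varepsilon^jF_j\Big\|\le C\varepsilon^r(1+\|u\|+\|y\|)^N,
\end{align}
where the $F_j$ are polynomials in $(u,y)$ of degree at most $N$. Their coefficients may depend on $e$, $e'$, $T$, and the samples, but must be free of $\varepsilon$ and bounded by $C$. We say that $F$ has \emph{parity} $\sigma$ if, in addition, $F_j(-u,y)=(-1)^{j+\sigma}F_j(u,y)$. Thus $y$ is even, while $u$ and $\varepsilon$ are odd.

Order $r$ is preserved by sums and products of a bounded number of terms, by conditional expectation, and by multiplying a sum of at most $T$ terms with common constants by $1/T$. Parities add under products. Multiplication by $\varepsilon$ raises the order by one.

\emph{Step 2: One block.} The gradients grow at most linearly. Hence \eqref{eq:sm1} and \eqref{eq:sm2} hold for all $v$ once their right sides are multiplied by $(1+\|v\|)^N$. By \eqref{eq:adapt} and \eqref{eq:recover},
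\begin{align}\label{eq:picard}
\psi_{k,t}=\varepsilon u+\varepsilon^2l_k-\varepsilon^2\frac{\theta_k}{T}\sum_{t'\le t}\nabla Q_k(\psi_{k,t'-1};x_{k,t'}).
\end{align}
By \eqref{eq:oneblock}, each $\psi_{k,t}$ is even of order $2$, with expansion $\varepsilon u$. Suppose that the $\psi_{k,t}$ are even of order $r$, uniformly in $t$. By \eqref{eq:sm2}, the gradients in \eqref{eq:picard} are even of order $\min\{r,s-1\}$. Then \eqref{eq:picard} makes the $\psi_{k,t}$ even of order $\min\{r+2,s+1\}$. We reach order $s+1$ after a number of repetitions that depends only on $s$. This is why no constant depends on $T$.

It follows that $G$ and $D$ are even of order $s-1$, with leading terms $G^0$ and $D^0$. By \eqref{eq:EG} and \eqref{eq:sm1}, $\E[G_k|Z]$ is even of order $s$, and its expansion begins with $\theta_kb_k+\varepsilon\theta_kH_ku$. By \eqref{eq:ED}, $\varepsilon^{-1}\E[D|Z]$ is odd of order $s-1$, with leading term $-H(e)u$, where $H(e)\eqdef\sum_k\bar p_k(e)\theta_k(e)H_k$ has mean $H$ under $\pi$. We draw two conclusions.

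\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If a polynomial $f$ has parity $\sigma$, then $\cP f$ has order $s-1$, parity $\sigma$, and leading term $\cP_0f$. This follows by substituting \eqref{eq:scaled} into $f$.
\item If a polynomial $\varphi(u)$ has parity $\sigma$, then $F\eqdef\varepsilon^{-2}(\cP\varphi-\varphi)$ has order $s-1$ and parity $\sigma$, and
\begin{align}\label{eq:gen}
\av{F_0}=-\nabla\varphi^\tran Hu+\tfrac12\Tr(\Sigma\nabla^2\varphi).
\end{align}
\end{enumerate}
To see (b), use the finite Taylor sum
\begin{align*}
F=\nabla\varphi^\tran\varepsilon^{-1}\E[D|Z]+\sum_{j\ge2}\frac{\varepsilon^{j-2}}{j!}\E\big[\nabla^j\varphi[D,\dots,D]\big|Z\big].
\end{align*}
It gives $F_0=-\nabla\varphi^\tran H(e)u+\frac12\Tr(S^0\nabla^2\varphi)$, and Lemma \ref{lem:frozen} gives \eqref{eq:gen}.

\emph{Step 3: The induction.} Call a sequence $a_i$, depending on $\varepsilon$ and $T$, \emph{$(r,\sigma)$-expandable} if, in steady state,
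\begin{align}
a_i=\sum_{0\le j<r,\ j\equiv\sigma\ (\mathrm{mod}\ 2)}a^{(j)}\varepsilon^j+O(\varepsilon^r).
\end{align}
The $a^{(j)}$ must be bounded uniformly in $T$ and independent of $\varepsilon$, $i$, and the initial condition. Let $\mathsf{S}(r)$ be the statement that $\E f(Z_i)$ is $(r,\sigma)$-expandable for each $\sigma$ and each polynomial $f$ of parity $\sigma$.

Polynomials of bounded degree form a finite-dimensional space. Applying $\mathsf{S}(r)$ to a basis shows that, on this space, the coefficients and the remainder constant are $O(\|f\|)$, with common thresholds in \eqref{eq:ss}. In particular, $f$ may depend on $T$. The constants in (a) are $O(\|f\|)$ for the same reason.

Theorem \ref{th:stab} bounds all moments of $u_i$ and $y_i$, which is $\mathsf{S}(0)$. Assume $\mathsf{S}(r)$, and put $r'\eqdef\min\{r+1,s-1\}$. We will prove $\mathsf{S}(r')$ using the following observation.

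\begin{enumerate}[label=(\alph*),leftmargin=2em,start=3]
\item If a function $F$ of $Z$ has order $s-1$ and parity $\sigma$, then $\E(F-F_0)(Z_i)$ is $(r',\sigma)$-expandable, with zero constant coefficient.
\end{enumerate}
Indeed, for $j\ge1$ the polynomial $F_j$ has parity $\sigma+j$. By $\mathsf{S}(r)$, $\varepsilon^j\E F_j(Z_i)$ is $(r+j,\sigma)$-expandable. The remainder of $F$ contributes $O(\varepsilon^{s-1})$ by Theorem \ref{th:stab}.

\emph{Step 4: Fast moments.} Let $f$ have parity $\sigma$ and $\av f=0$. Then $f_n\eqdef\cP_0^nf$ has parity $\sigma$, bounded degree, and $\|f_n\|\le C\rho^n\|f\|$. Telescoping gives
\begin{align}\label{eq:fast}
\E f(Z_i)&=\E f_{n_1}(Z_{i-n_1})\notag\\
&\quad+\sum_{n<n_1}\E\,(\cP f_n-\cP_0f_n)(Z_{i-n-1}).
\end{align}
Choose $n_1=\lceil C\log(1/\varepsilon)\rceil$ with $\rho^{n_1}\le\varepsilon^{r'}$, and enlarge the constant in \eqref{eq:ss} so that $i-n_1$ is in steady state. The first term is $O(\varepsilon^{r'})$. By (a) and (c), the $n$-th summand is $(r',\sigma)$-expandable, with coefficients and remainder constant $O(\rho^n)$. Summing the coefficients over all $n\ge0$, instead of $n<n_1$, changes the result by $O(\varepsilon^{r'})$. Thus $\E f(Z_i)$ is $(r',\sigma)$-expandable, with zero constant coefficient.

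\emph{Step 5: Slow moments.} Use orthonormal coordinates in which $H$ is diagonal. We treat the monomials $\varphi(u)$ by induction on their degree $n$, the case $n=0$ being trivial. For $n\ge1$ we have $\nabla\varphi^\tran Hu=\lambda\varphi$, where $\lambda\ge\nu$ is a sum of $n$ eigenvalues of $H$. With $F$ as in (b),
\begin{align}
\E\varphi(u_{i+1})&=(1-\lambda\eta)\E\varphi(u_i)+\eta a_i,\label{eq:slow}\\
a_i&\eqdef\tfrac12\E\Tr(\Sigma\nabla^2\varphi(u_i))+\E(F_0-\av{F_0})(Z_i)\notag\\
&\quad+\E(F-F_0)(Z_i).\notag
\end{align}
The three terms of $a_i$ are $(r',n)$-expandable, by the induction on the degree, by Step 4, and by (c), respectively. So $a_i=a(\varepsilon)+O(\varepsilon^{r'})$ for $i\ge i_0=\lceil C\eta^{-1}\log(1/\eta)\rceil$, where $a(\varepsilon)$ is the sum of their expansions. Also $\E\varphi(u_{i_0})=O(1)$. Solving \eqref{eq:slow} gives
\begin{align}
|\E\varphi(u_i)-a(\varepsilon)/\lambda|\le C(1-\lambda\eta)^{i-i_0}+C\varepsilon^{r'}.
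\end{align}
Hence $\E\varphi(u_i)$ is $(r',n)$-expandable.

The decomposition $f=(f-\av f)+\av f$ now proves $\mathsf{S}(r')$, and finitely many rounds give $\mathsf{S}(s-1)$. For a given $f$, only finitely many degrees and moments are used, so $\eta_0$ remains positive.

\emph{Step 6: The coefficients.} By Steps 4 and 5, the constant coefficient $a^{(0)}(\varphi)$ of $\E\varphi(u_i)$ obeys
\begin{align*}
\lambda\,a^{(0)}(\varphi)=\tfrac12a^{(0)}\big(\Tr(\Sigma\nabla^2\varphi)\big).
\end{align*}
Gaussian integration by parts and $HX+XH=\Sigma$ show that $\E\varphi(z)$ obeys the same recursion. Consequently, for every polynomial $f$,
\begin{align}\label{eq:lead}
a^{(0)}(f)=\E\av f(z).
\end{align}
Finally, \eqref{eq:recover} gives
\begin{align}
\E\|w_{k,iT}\|^2=\varepsilon^2\E\|u_i\|^2+2\varepsilon^3\E u_i^\tran l_k+\varepsilon^4\E\|l_k\|^2.
\end{align}
The three polynomials on the right are even, odd, and even. By $\mathsf{S}(s-1)$, only even powers of $\varepsilon$ occur, and the remainder is $O(\varepsilon^{s+1})$. This is \eqref{eq:main}. By \eqref{eq:lead}, $c_{k,1}=\Tr X=\frac12\Tr(H^{-1}\Sigma)$.

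\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}
Give every agent the dataset $\{-1,1\}$ and a loss with derivative $w+\phi(w)+x$. In the first problem, $\phi=0$. In the second, $\phi$ is odd, with $\phi(w)=w^s$ on $[0,1]$ and $\phi(w)=1+s(w-1)$ for $w\ge1$. Both losses are $C^2$, with second derivative in $[1,1+s]$. Both satisfy Assumption \ref{as:smooth} with $U_k(v)=v$ and $U_{k,n}(v)=v+x_{k,n}$.

After the first block all agents hold the same model, which evolves as $w\mapsto w-\mu(w+\phi(w)+\bar x)$, where $\bar x$ is centered with variance $1/K$. For small $\mu$ this map is a contraction, so the iterates converge in quadratic Wasserstein distance to a stationary law. Equating second moments under this law gives
\begin{align}
(2-\mu)\E w^2+(2-2\mu)\E w\phi(w)-\mu\E\phi(w)^2=\mu/K.
\end{align}
The error of the first problem is therefore $E_0\eqdef\mu/(K(2-\mu))$. In the second, $0\le\phi(w)^2\le sw\phi(w)$, so
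\begin{align}\label{eq:gap}
E_0-\E w^2=(1+O(\mu))\,\E w\phi(w).
\end{align}
Since $w\phi(w)\le|w|^{s+1}$, Theorem \ref{th:stab} shows that \eqref{eq:gap} is $O(\mu^{(s+1)/2})$. In particular, $\E w^2\sim\mu/(2K)$.

As a function of $t=w^2$, the product $w\phi(w)$ equals $t^{(s+1)/2}$ for $t\le1$ and $st-(s-1)\sqrt t$ for $t\ge1$. Both pieces are convex, and their values and slopes agree at $t=1$. Jensen's inequality gives, for small $\mu$,
\begin{align}
\E w\phi(w)\ge(\E w^2)^{(s+1)/2}\ge c\mu^{(s+1)/2}.
\end{align}
Thus \eqref{eq:gap} has exact order $\mu^{(s+1)/2}$. The two problems then share the coefficients in \eqref{eq:main}, and their remainders cannot both be $o(\mu^{(s+1)/2})$.

\section{Proof of Theorem \ref{th:second}}\label{app:second}
By \eqref{eq:dob} and independence, the powers of $\E\mathcal{C}$ and of $\E(\mathcal{C}\otimes\mathcal{C})$ tend to zero. So \eqref{eq:ybar}, \eqref{eq:Y}, and \eqref{eq:V} are uniquely solvable. The same holds for \eqref{eq:chi}, by the diagonalization in Step 5 of Appendix \ref{app:main}. Theorem \ref{th:main} applies with $s=4$, or with $s=5$ for $C^6$ losses. It remains to identify $c_2$.

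Here $W_i$ is itself a Feller Markov chain. By Theorem \ref{th:stab}, the time averages of its steady-state laws have a weak limit point, which is invariant. By uniform integrability, this law inherits the finitely many moment expansions used below. We compute under it. The randomness of a block is independent of $W$, and a prime denotes the value after the block.

Let $v\eqdef\frac1K\sum_kw_k=\varepsilon u+\eta\zeta$ and $\bar G\eqdef\frac1K\sum_kG_k$. Then
\begin{align}
w_k=v+\eta y_k,\quad v'=v-\eta\bar G,\quad y'=\mathcal{C}(y-G).
\end{align}
Let $f$ be a polynomial in $y$, and let $\varphi$ be homogeneous of degree $n$. By $\mathsf{S}(3)$ and \eqref{eq:lead}, $\varepsilon^{-n}\E f(y)\varphi(v)$ equals $\av f\E\varphi(z)+O(\varepsilon^2)$ for even $n$. For odd $n$, it equals a constant times $\varepsilon$, plus $O(\varepsilon^3)$. In particular, there are $\bar y,Y,\bar v,V$ with
\begin{align}
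\E y&=\bar y+O(\eta),&\E yy^\tran&=Y+O(\eta),\notag\\
\E v&=\eta\bar v+O(\eta^2),&\E yv^\tran&=\eta V+O(\eta^2).
\end{align}
We first show that these are the quantities of Section \ref{sec:second}. Pointwise remainders below carry a factor $(1+\|u\|+\|y\|)^N$, which has bounded mean.

\emph{Expansion of one block.} By \eqref{eq:oneblock} and the Lipschitz property,
\begin{align*}
\psi_{k,t}=v+\eta\Big(y_k-\frac{\theta_k}{T}\sum_{t'\le t}\nabla Q_k(v;x_{k,t'})\Big)+O(\eta^2).
\end{align*}
Insert this into the definition of $G_k$ and into \eqref{eq:EG}. Using $\theta_k^2=\theta_k$ and $T^{-2}\sum_t(t-1)=\tau$, we obtain
\begin{align}
G_k&=g_k(v)+\eta(B_ky_k-n_k)+O(\varepsilon^3),\label{eq:Gexp}\\
\E[\bar G|W]&=Hv+\tfrac12J^{(3)}[v,v]+\tfrac16J^{(4)}[v,v,v]\notag\\
&\quad+\frac\eta K\sum_kq_kH_k(y_k-\tau b_k-\tau H_kv)\notag\\
&\quad+\frac\eta K\sum_kq_kJ_k^{(3)}[y_k-\tau b_k,v]+O(\varepsilon^4).\label{eq:Gbar}
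\end{align}

\emph{Low-order moments.} Since $y'=\mathcal{C}(y-g)+O(\varepsilon)$, invariance of $\E y$ and $\E yy^\tran$ gives \eqref{eq:ybar} and \eqref{eq:Y}. Invariance of $\E v$ means $\E\bar G=0$, whose term of order $\eta$ is \eqref{eq:vbar}. Next,
\begin{align*}
y'v'^\tran=\mathcal{C}\big((y-g)v^\tran-\col{B_kvv^\tran}-\eta(y-g)\bar g^\tran\big)+O(\varepsilon^3).
\end{align*}
The term of order $\eta$ in its expectation is \eqref{eq:V}.

\emph{The cubic moment.} The identity $\E\chi(v')=\E\chi(v)$ reads
\begin{align*}
\eta^{-2}\E\nabla\chi(v)^\tran\bar G=\tfrac12\eta^{-1}\E\,\bar G^\tran\nabla^2\chi(v)\bar G-\E\chi(\bar G).
\end{align*}
By \eqref{eq:Gbar}, the left side is
\begin{align*}
\eta^{-2}\E\nabla\chi(v)^\tran Hv+\E\nabla\chi(z)^\tran\big(d+\tfrac12J^{(3)}[z,z]\big)+O(\varepsilon).
\end{align*}
By \eqref{eq:Gexp} and the linearity of $\nabla^2\chi$, the right side is
\begin{align*}
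\tfrac12\Tr[\nabla^2\chi(\bar v)\Sigma]+\tfrac12\E\Tr[\nabla^2\chi(z)S_1(z)]-\E\chi(\bar g)+O(\varepsilon).
\end{align*}
In view of \eqref{eq:chi}, this shows that
\begin{align}\label{eq:t3}
\tfrac12\E\,v^\tran H^{-1}J^{(3)}[v,v]=\eta^2t_3+O(\varepsilon^5).
\end{align}

\emph{The quadratic moment.} Invariance of $\E v^\tran H^{-1}v$ gives
\begin{align}
\E\,v^\tran H^{-1}\bar G=\tfrac\eta2\E\,\bar G^\tran H^{-1}\bar G.
\end{align}
By \eqref{eq:Gbar} and \eqref{eq:t3}, the left side is, up to $O(\varepsilon^5)$,
\begin{align*}
&\E\|v\|^2+\eta^2(t_3+t_4)\\
&\quad+\frac{\eta^2}{K}\sum_kq_k\Tr\big[H^{-1}H_k(V_k-\tau b_k\bar v^\tran-\tau H_kX)\big].
\end{align*}
By \eqref{eq:Gexp}, the right side is, up to $O(\varepsilon^5)$,
\begin{align*}
&\frac\eta2\Tr(H^{-1}\Sigma)+\frac{\eta^2}{2}\Tr\big[H^{-1}\big(S_1(\bar v)+\E S_2(z)\big)\big]\\
&\quad+\frac{\eta^2}{K}\sum_k\E\,\bar g^\tran H^{-1}(B_k\bar y_k-n_k).
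\end{align*}
Equating the two determines $\E\|v\|^2$. Since $\sum_ky_k=0$, we have $\frac1K\sum_k\E\|w_k\|^2=\E\|v\|^2+\eta^2\Tr Y/K+O(\eta^3)$, and \eqref{eq:c2} follows.

\end{document}
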